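# Panel Quantile Regression without Mixing: Lower Bounds and Nearly Optimal Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the homogeneity tests and factor estimators of Wang, Su and Zhang (2022) can be improved when mixing is replaced by the restriction that each error has quantile zero given its past. We consider independent individuals, a randomized binary regressor, and $N\ge T$ with $N$ polynomial in $T$. First, suppose that the null has individual effects and conditional densities that are Hölder of order $s\le1$. Among local rank-one alternatives with positive slopes and i.i.d. errors, the smallest detectable dispersion of the slopes is $T^{-\max\{5/8,(2+s)/4\}}$, up to logarithms, whatever the value of $N$. The lower bound holds against Gaussian alternatives. The rate $T^{-5/8}$ remains optimal when the null has a low-rank intercept and no density condition. Second, with individual effects, Lipschitz densities and $N\le T^2$, the minimax rate for the common slope of period $t>T/3$ is $N^{-1/2}+T^{-1/2}(T-t+1)^{-1}$, up to logarithms. The slope of the last period has no uniformly root-$N$ consistent estimator if $N/T\to\infty$.

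## 1 Introduction

Quantile slopes in a panel may differ across individuals and over time. Wang, Su and Zhang (2022, henceforth WSZ) model them as low-rank matrices. They estimate each time factor at rate $N^{-1/2}$. Their test of homogeneity across individuals is consistent once some individual departs from the average by much more than $\sqrt{\log N/T}$. Their first stage uses martingale tools, but their inference assumes geometric mixing. For least squares, a martingale difference condition can take the place of mixing, and pooling over individuals detects dispersion as small as $N^{-1/4}T^{-1/2}$. The quantile analogue is the *sequential restriction* that each error has $\tau$-quantile zero given its past. It is standard in dynamic quantile models (Engle and Manganelli, 2004), and it makes the quantile scores i.i.d. Two questions arise under this restriction. How much can pooling improve on the WSZ test? Can the factors still be estimated at rate $N^{-1/2}$?

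For the first question, pooling helps only up to a limit that is, apart from logarithms, free of $N$. In the model with individual effects and the local alternatives of Section 2, the limit is $T^{-3/4}$ under the Lipschitz density condition of WSZ. It rises to $T^{-5/8}$ as the smoothness falls to $1/2$, and stays there even if all density conditions are removed. The exponents have a simple source. Suppose a slope equals $1\pm\delta$ with unknown sign. An observer of the past then forecasts a shift of order $\delta^2\sqrt T$, so a homogeneous model only needs to imitate a predictable shift of that size. The individual effect is known only to within $T^{-1/2}$, and a finer ripple in the density can undo the shift without being seen. Smoothness limits the hidden shift to $T^{-(1+s)/2}$, and positivity of the likelihood limits it to $T^{-3/4}$.

For the second question, the answer depends on the date. The density of an error may depend on how the earlier errors have misled us about the individual effect. The resulting bias can be removed only with *later* observations. With Lipschitz densities and $k$ periods left, an ambiguity of order $1/(k\sqrt T)$ remains. An estimator based on a stopping time attains this order up to logarithms.

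Three lines of work are related. The first concerns tests of slope homogeneity. Swamy (1970) and Pesaran and Yamagata (2008) treat the mean, and the latter obtain power at $N^{-1/4}T^{-1/2}$. The preprint arXiv:2510.22841 extends such calculations to small groups. Galvao, Juhl, Montes-Rojas and Olmo (2018) and WSZ treat quantiles. These papers study particular tests, whereas our lower bound covers all tests.

The second concerns incidental parameters in quantile regression. Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) give conditions for unbiased normal limits. Arellano, Higgins and Weidner (2026), Chiang and Wu (2026) and Chiang, Galvao, Wei and Wu (2026) derive the leading bias under serial independence or weak dependence. Liu (2026) gives a minimax bound for quantile factor models, which does not separate factors from loadings. Rosen (2012) and Khan and Tamer (2026) study identification for fixed $T$. To our knowledge, neither of our two rates appears in this literature. The first quantifies, for quantiles, the problem of telling heterogeneity from state dependence (Heckman, 1981).

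The third supplies our tools. Oscillations that vanish under Gaussian smoothing come from deconvolution lower bounds (Carroll and Hall, 1988; Fan, 1991). Exact inference from quantile scores, with nuisance parameters removed by projection, is developed by Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009). The order $T^{-3/4}$ of the projection error is that of Bahadur (1966) and Kiefer (1967). Our bias correction combines the use of future observations (Arellano and Bover, 1995) with stopping at a fixed amount of information (Lai and Siegmund, 1983).

Section 2 gives the model and the procedures. Section 3 states the lower bounds, Section 4 shows that they are nearly attained, and Section 5 concludes. The appendices contain the proofs.

*Notation.* Throughout, $T\to\infty$ and $T\le N\le T^A$ for a fixed $A$. We put $L=\log(NT)$ and $h=\sqrt{L/T}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $z=\Phi^{-1}(\tau)$, and $p(y)=\phi(y+z)$. For $s\in(0,1]$,
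$$\|f\|_{(s)}=\sup|f|+\sup_{0<|y-y'|\le1}\frac{|f(y)-f(y')|}{|y-y'|^s}.$$
The symbol $\odot$ is the entrywise product. The positive constants $C$ and $\gamma$ may change between uses and depend only on $(\tau,A,B,K,s)$. Order symbols and "w.p.a.1" (with probability approaching one) are uniform over the class under discussion.

## 2 Model and Procedures

### 2.1 Model

Fix $\tau\in(0,1)$. We observe $(Y_{it},X_{it})$ for $i\le N$ and $t\le T$, where
$$Y_{it}=\Theta_{0,it}+X_{it}\Theta_{1,it}+\epsilon_{it}.$$
The coefficients are nonrandom and the $X_{it}$ are i.i.d. Bernoulli$(1/2)$. We call a cell untreated if $X_{it}=0$.

**Assumption 1.** Given $X$, the error sequences are independent across $i$, and
$$\mathbb P(\epsilon_{it}\le0\mid X,\epsilon_{i1},\dots,\epsilon_{i,t-1})=\tau .$$

**Assumption 2($s$).** The conditional law in Assumption 1 has a density $\mathsf f_{it}$ with $\mathsf f_{it}(0)\ge1/B$ and $\|\mathsf f_{it}\|_{(s)}\le B$.

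We fix $B\ge2+z^2$ so large that $p$ satisfies Assumption 2(1) with $B/2$ in place of $B$. Assumption 2(1) corresponds to Assumption 1(vi) of WSZ. We impose neither their mixing condition 1(iii) nor the stationarity and orthogonality conditions in their Assumption 9.

**Null classes.** For $s\in(0,1]$, the class $\mathcal P_s$ consists of the laws that satisfy Assumptions 1 and 2($s$) and have
$$\Theta_{0,it}=\alpha_i,\qquad \Theta_{1,it}=v_t,\qquad |\alpha_i|,|v_t|\le B.$$
This is the hypothesis $H_0^I$ of WSZ with individual effects. The class $\mathcal P_0$ omits Assumption 2. For a fixed $K\ge1$, the class $\mathcal P_0^K$ further allows $\Theta_0$ to be any matrix of rank at most $K$ with entries in $[-B,B]$.

**Alternatives.** The class $\mathcal A(\delta)$ has $\Theta_{0,it}=\alpha_i\in[-B,B]$ and $\Theta_{1,it}=(1+c_i)v_t$, where
$$\frac1B\le v_t\le B,\qquad \sum_ic_i=0,\qquad \max_i|c_i|\le T^{-1/2},\qquad \frac1N\sum_ic_i^2\ge\delta^2 .$$
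Its errors are i.i.d., independent of $X$, satisfy Assumptions 1 and 2(1), and have $\mathbb E\epsilon_{it}^2\le B$. We write $f$ and $F$ for their density and distribution function. The class $\mathcal A^K(\delta)$ allows the same intercepts as $\mathcal P_0^K$. All these alternatives lie below the threshold at which WSZ establish power.

### 2.2 Algorithm

Let $n=\lfloor T/3\rfloor$, $\mathcal T_1=\{1,\dots,n\}$ and $\mathcal T_2=\{n+1,\dots,2n\}$. Any undefined quantity below is set to zero.

**Step 1: Weights.** Compute $\hat u_i=\frac2n\sum_{t\in\mathcal T_1}(2X_{it}-1)Y_{it}$ and
$$g_i=\tanh\Big\{\sqrt T\Big(\hat u_i-\frac1N\sum_j\hat u_j\Big)\Big\},\qquad \tilde g_i=g_i-\frac1N\sum_jg_j .$$

**Step 2: Pilot estimates.** Place each individual in a set $I$ by an independent fair coin. Let $\hat\alpha_i$ be the sample $\tau$-quantile of $\{Y_{it}:t\in\mathcal T_1,X_{it}=0\}$. For $t>n$, let $\hat v_t$ be the sample $\tau$-quantile of $\{Y_{it}-\hat\alpha_i:i\notin I,X_{it}=1\}$.

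**Step 3: Forward correction.** This step takes a date $t^*$, an integer $q$ and a bandwidth $b$. For $i\in I$, let $R_1,\dots,R_q$ be the values of $Y_{ir}-\hat\alpha_i$ in the first $q$ untreated periods $r>t^*$. Put $m=\lfloor qb/(2B)\rfloor$. Let $\theta$ be the index of the $m$-th value that falls in $[-b,b]$, or $q$ if there are fewer. Estimate $\alpha_i-\hat\alpha_i$ by
$$\hat Z_i=\frac{2b}{m}\sum_{j\le\theta}\big(\tau-\mathbf 1\{R_j\le0\}\big).$$
For $n<t\le t^*$, define
$$\kappa_{it}=\frac{X_{it}}{2b}\mathbf 1\{|Y_{it}-\hat\alpha_i-\hat v_t|\le b\},\qquad
\psi_{it}=X_{it}\big(\tau-\mathbf 1\{Y_{it}\le\hat\alpha_i+\hat v_t\}\big)-\kappa_{it}\hat Z_i .$$

Stopping fixes the number of observations near zero. It thereby avoids dividing by a random density that may be correlated with the scores.

## 3 Lower Bounds

### 3.1 Homogeneity across Individuals

**Theorem 3.1.** Let $s\in[0,1]$ and
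$$\delta_s=\min\big\{T^{-5/8}L^{-3/4},\ (TL)^{-(2+s)/4}\big\}.$$
There is $\gamma_0>0$ such that every sequence of tests $\varphi$ satisfies
$$\inf_{\mathbb P\in\mathcal A(\gamma_0\delta_s)}\mathbb E\varphi\ \le\ \sup_{\mathbb P\in\mathcal P_s}\mathbb E\varphi+o(1).$$
This remains true if the infimum is restricted to Gaussian errors and time-invariant slopes, and the supremum to slopes identically equal to one.

**Remark 1.** For $s=1$, the error sequence of each individual in the least favorable null is within $CT^{-1/4}$ of an i.i.d. Gaussian sequence in total variation; see (A.3). Its strong mixing coefficient at lag $j\le T$ is therefore at most $Cj^{-1/4}$. The bound thus survives slow polynomial mixing.

**Remark 2.** The bound also applies to the additivity test of WSZ. The proof uses the regressor only through $|X_{it}|\le1$. Replacing it by $X_{it}w_t$ with $|w_t|\le1$ shows that the additive slope $\lambda_i+w_t$ cannot be distinguished from the slopes $\lambda_i+(1\pm\gamma_0\delta_s)w_t$, with signs drawn independently across $i$.

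### 3.2 Slopes near the End of the Sample

**Theorem 3.2.** There is $\gamma_0>0$ with the following property. Suppose $k=T-t+1\le\frac12\sqrt{T/L}$, and let $\Delta=\gamma_0/(k\sqrt T)$. Then there are two mixtures of members of $\mathcal P_1$ whose total variation distance tends to zero, such that:

- in the first, all slopes equal one;
- in the second, the errors are i.i.d. Gaussian, $v_t=1+\Delta$, and all other slopes equal one.

Consequently every estimator $\check v_t$ satisfies $\sup_{\mathcal P_1}\mathbb P(|\check v_t-v_t|\ge\Delta/2)\ge\frac12-o(1)$.

**Remark 3.** Take $t=T$. The bound also holds for $v_T/v_1$, which does not depend on how the factor is normalized. So no estimator has the rate in Theorem 3.3(ii) of WSZ over $\mathcal P_1$ if $N/T\to\infty$. Likewise, no valid test of homogeneity over time has the power in their Theorem 4.1(ii) if $N/(T\log T)\to\infty$. Their rate conditions allow such panels, for example $N\asymp T\log^2T$. Our examples for $s=1$ have bounded rank-one coefficient matrices and satisfy parts (i), (ii) and (iv)–(viii) of their Assumption 1. They are not geometrically mixing, so they do not contradict WSZ.

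## 4 Specification Tests and Estimation

### 4.1 A Test without Density Conditions

Let $\xi(\Theta)$ be the matrix with entries $\tau-\mathbf 1\{Y_{it}\le\Theta_{0,it}+X_{it}\Theta_{1,it}\}$ for $i\le N$ and $t\in\mathcal T_2$. The test $\varphi_0$ accepts if and only if some $\Theta$ permitted by $\mathcal P_0^K$ satisfies
$$\|X\odot\xi(\Theta)\|_{op}\le4\sqrt N,\qquad \|(1-X)\odot\xi(\Theta)\|_{op}\le4\sqrt N,\tag{4.1}$$
$$\Big|\sum_i\sum_{t\in\mathcal T_2}\tilde g_i(2X_{it}-1)\xi_{it}(\Theta)\Big|\le\sqrt{NTL}.\tag{4.2}$$

**Theorem 4.1.** (i) For all $N\ge T\ge3$, $\sup_{\mathcal P_0^K}\mathbb E\varphi_0\le2e^{-3N}+2(NT)^{-6}$.

(ii) If $\delta=C_0T^{-5/8}L^{3/8}$ with $C_0$ large enough, then $\inf_{\mathcal A^K(\delta)}\mathbb E\varphi_0\to1$.

### 4.2 A Test for Smooth Densities

Run Step 3 with $t^*=2n$, $q=\lfloor n/3\rfloor$ and $b=h$. Write $\langle x,y\rangle_n=n^{-1}\sum_{t\in\mathcal T_2}x_ty_t$, and define
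$$U=\frac1{N^2}\sum_{i,j\in I}(g_i-g_j)\langle\psi_i,\kappa_j\rangle_n,\qquad \varphi_s=\mathbf 1\{U>\sqrt L\,h^{1+s}\}.$$

**Theorem 4.2.** Let $s\in(0,1]$. (i) $\sup_{\mathcal P_s}\mathbb E\varphi_s\to0$.

(ii) If $\delta=C_0(L/T)^{(2+s)/4}$ with $C_0$ large enough, then $\inf_{\mathcal A(\delta)}\mathbb E\varphi_s\to1$.

**Remark 4.** Use $\varphi_0$ for $s\le1/2$ and $\varphi_s$ for $s>1/2$. With Theorem 3.1, this shows that the separation rate between $\mathcal P_s$ and $\mathcal A(\delta)$ is $T^{-\max\{5/8,(2+s)/4\}}$, up to powers of $L$. Between $\mathcal P_0^K$ and $\mathcal A^K(\delta)$ it is $T^{-5/8}$, in the same sense.

**Remark 5.** The barrier needs both quantiles and serial dependence. Consider the null of unit slopes and time-invariant alternatives, for which Theorem 3.1 already holds. Split the periods in two halves.

- Suppose the errors are martingale differences with bounded conditional variances. In each half, take the treated mean minus the untreated mean minus one. The product of the two has mean zero under the null, mean $(\Theta_{1,i}-1)^2$ under the alternative, and variance $O(T^{-2})$. Averaging over $i$ detects $\delta\gg N^{-1/4}T^{-1/2}$.
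- Suppose instead that Assumptions 1 and 2(1) hold with serially independent errors. In each half, average $\psi_{it}$ with $\hat v_t=1$. By Lemma B.3, each average has bias $O(h^2)$ and second moment $O(h^2)$. Independence makes the biases multiply, so the average product detects $\delta\gg hN^{-1/4}+h^2$.

### 4.3 Estimation of the Slope Path

Let $t>n$ and $k=T-t+1$, and let $C_1$ be a large constant. If $k\le C_1L$, put $\tilde v_t=\hat v_t$. Otherwise run Step 3 with $t^*=t$, $q=\lfloor k/4\rfloor$ and $b=h+8BL/q$, and put
$$\tilde v_t=\hat v_t+\sum_{i\in I}\psi_{it}\Big/\sum_{i\in I}\kappa_{it}.$$

**Theorem 4.3.** Over $\mathcal P_1$, for any sequence of dates $t>T/3$,
$$\tilde v_t-v_t=O_p\Big(\frac1{\sqrt N}+\frac LT+\frac{L^{3/2}}{k\sqrt T}\Big).$$

**Remark 6.** For $N\le T^2$, the minimax rate is therefore $N^{-1/2}+1/(k\sqrt T)$, up to powers of $L$. The lower bound $N^{-1/2}$ is that of a Gaussian location model. Theorem 3.2 supplies the second term when $k\le\frac12\sqrt{T/L}$, and for larger $k$ that term is at most $2\sqrt{L/N}$. Under serial independence the dependence on $k$ disappears, because the periods can be reordered to put $t$ in the middle.

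## 5 Conclusion

Under the sequential restriction, dispersed heterogeneity can be detected at a polynomially smaller scale than that of the WSZ test. The gain stops at $T^{-3/4}$ for Lipschitz densities and at $T^{-5/8}$ without density conditions, up to logarithms. When $N/T\to\infty$, root-$N$ estimation fails in the last periods.

Several points remain open. We have not determined the powers of the logarithm. The lower bounds carry over to any larger low-rank model, but Theorems 4.2 and 4.3 are proved only with individual effects. Finally, $\varphi_0$ requires a search over low-rank matrices, for which we offer no efficient algorithm.

## A Proofs of the Main Results

### A.1 Proof of Theorem 3.1

Let $\delta=2\gamma_0\delta_s$. Condition on $X$, fix an individual, and write $x_t=X_{it}$. Put
$$\omega=\sqrt{10TL},\qquad G(y)=\cos(\omega y)e^{-Ty^2/2}.$$
Then $G(0)=1$, and direct differentiation gives, for large $T$,
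$$\sup\frac{|G'|}p\le C\omega,\qquad \int\frac{G'^2}{p}\le\frac{C\omega^2}{\sqrt T},\qquad \|G'\|_{(s)}\le C\omega^{1+s}.\tag{A.1}$$

**Step 1: A martingale.** Let $Q$ be the law under which $\epsilon_1,\dots,\epsilon_T$ are i.i.d. with density $p$. Put $S_t=\sum_{r\le t}x_r(\epsilon_r+z)$ and $V_t=\sum_{r\le t}x_r^2$. For $\eta=\pm1$, define
$$\ell_{t,\eta}=\prod_{r\le t}\frac{p(\epsilon_r-\eta\delta x_r)}{p(\epsilon_r)}=e^{\eta\delta S_t-\delta^2V_t/2},\qquad d_{t,\eta}=\tau-\Phi(z-\eta\delta x_t).$$
Further let
$$W_t=\frac12\sum_\eta d_{t,\eta}\ell_{t-1,\eta},\qquad M_t=\sum_{r\le t}W_r\frac{G'(\epsilon_r)}{p(\epsilon_r)},\qquad \Lambda_t=\frac12\sum_\eta\ell_{t,\eta}+M_t .$$
Then $\Lambda_t-\Lambda_{t-1}=D_t(\epsilon_t)/p(\epsilon_t)$, where
$$D_t(y)=\frac12\sum_\eta\ell_{t-1,\eta}\big\{p(y-\eta\delta x_t)-p(y)+d_{t,\eta}G'(y)\big\}.$$
Each expression in braces integrates to zero over $\mathbb R$ and over $(-\infty,0]$. In particular, $\Lambda$ is a $Q$-martingale with $\Lambda_0=1$.

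We have $|d_{t,\eta}|\le\delta$ and $|d_{t,1}+d_{t,-1}|\le C\delta^2$. Writing $W_t$ in terms of $\cosh(\delta S_{t-1})$ and $\sinh(\delta S_{t-1})$ gives
$$|W_t|\le C\delta^2(1+|S_{t-1}|)e^{\delta|S_{t-1}|}.\tag{A.2}$$
Since $\delta^2T\to0$, it follows that $\mathbb E_QW_t^2\le C\delta^4T$. Also $\mathbb E_Q(\frac12\sum_\eta\ell_{T,\eta})^2=\cosh(\delta^2V_T)$. Hence, by (A.1),
$$\|\Lambda_T-1\|_{L^2(Q)}\le C\delta^2T^{5/4}L^{1/2}=o(1).\tag{A.3}$$

**Step 2: The null law.** Let $\vartheta$ be the first $t$ with $|S_t|>3\sqrt{TL}$ or $|M_t|>1/4$, and let $\vartheta=T$ if there is none. For $t\le\vartheta$, (A.2) gives $|W_t|\le C\delta^2\omega$. The stopped martingale $M$ therefore has increments at most $J=C\delta^2TL=o(1/L)$. Its total conditional variance is at most $V=C\delta^4T^{5/2}L^2\le C\gamma_0^4/L$.

By Freedman's (1975) inequality, such a martingale exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Jx)\}$. Also $Q(\max_t|S_t|>3\sqrt{TL})\le2e^{-9L/2}$. For small $\gamma_0$ we obtain $Q(\vartheta<T)\le4e^{-4L}$. Cauchy–Schwarz, orthogonality of martingale increments and (A.3) then give
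$$\mathbb E_Q|\Lambda_T-\Lambda_\vartheta|\le C(NT)^{-2}.\tag{A.4}$$

Always $\frac12\sum_\eta\ell_{t,\eta}\ge e^{-\delta^2T/2}$, so $\Lambda_{t\wedge\vartheta}\ge1/2$ for large $T$. Define the null error law by $dP=\Lambda_\vartheta\,dQ$. Under $P$, the density of $\epsilon_t$ given the past is
$$\mathsf f_t=p+\mathbf 1\{t\le\vartheta\}D_t/\Lambda_{t-1}.$$
It puts mass exactly $\tau$ on $(-\infty,0]$, which is Assumption 1. For $s>0$, (A.1) gives
$$\|\mathsf f_t-p\|_{(s)}\le C\delta+C\delta^2\omega^{2+s}\le o(1)+C\gamma_0^2 .$$
So Assumption 2($s$) holds for small $\gamma_0$.

**Step 3: Averaging over the intercept.** Let the intercept be $1+a$ with $a\sim\mathcal N(0,1/T)$, and put $R_t=Y_{it}-1-x_t$. Under the null, $R_t=a+\epsilon_t$ with $\epsilon\sim P$. Under the alternative, $R_t=a+\eta\delta x_t+\epsilon_t$ with $\epsilon\sim Q$ and $\eta$ a fair sign.

By (A.4), the density of $P$ is within $C(NT)^{-2}$ in $L^1$ of
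$$\frac12\sum_\eta\prod_{r}p(\epsilon_r-\eta\delta x_r)+\frac12\sum_{\eta,t}d_{t,\eta}\Big[G'(\epsilon_t)\prod_{r<t}p(\epsilon_r-\eta\delta x_r)\prod_{r>t}p(\epsilon_r)\Big].$$
Substitute $\epsilon_r=R_r-a$ and integrate over the prior of $a$. The first sum becomes exactly the density of $R$ under the alternative.

In a bracketed term, the prior times the $T-1$ Gaussian factors equals a probability density of $(R_r)_{r\ne t}$ times a normal density in $a$ with variance $1/(2T-1)$. Let $\phi_v$ denote the $\mathcal N(0,v)$ density. After integration, the term has $L^1$ norm
$$\|G'*\phi_{1/(2T-1)}\|_1\le\|G*\phi_{1/(4T)}\|_1\,\|\phi'_{1/(4T)}\|_1 .$$
Completing the square yields
$$|G*\phi_v(y)|\le(1+Tv)^{-1/2}\exp\Big\{-\frac{\omega^2v+Ty^2}{2(1+Tv)}\Big\}.$$
The norm is therefore at most $\sqrt{2\pi/T}\,e^{-L}\cdot2\sqrt T\le6/(NT)$. Summing over $t$, the two laws of $R$ differ by at most $6\delta/N+C(NT)^{-2}=o(1/N)$ in $L^1$.

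**Step 4: Conclusion.** Repeat the construction independently over $i$. The two laws of the panel then have total variation distance $o(1)$. W.p.a.1, all intercepts lie in $[-B,B]$ and the average sign satisfies $|\bar\eta|\le1/2$. In that case $1+\delta\eta_i=(1+c_i)v$, with $v=1+\delta\bar\eta$ and $c_i=\delta(\eta_i-\bar\eta)/v$. This defines a member of $\mathcal A(\delta/2)$. Averaging $\mathbb E\varphi$ over the two priors proves the theorem. ∎

### A.2 Proof of Theorem 3.2

Condition on $X$ and fix an individual. Let $a\sim\mathcal N(0,1/T)$ and $R_r=Y_{ir}-1-X_{ir}$ as above. In both models, the variables $R_r-a$ for $r<t$ are i.i.d. with density $p$. Given these $R_r$, the effect $a$ is $\mathcal N(\mu,\sigma^2)$ with $\sigma^{-2}=T+t-1$. Put $\zeta=(a-\mu)/\sigma$, $E=\{|\zeta|\le2\sqrt L\}$ and $b=1/k$. Then $\mathbb P(E^c)\le2(NT)^{-2}$, and $|a-\mu|\le b$ on $E$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $d=\tau-\Phi(z-\Delta X_{it})$ and $\lambda=d/\{\sigma\mathbb E(|\zeta|\mid E)\}$. On $E$, define
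$$H(y)=\chi(y)\{d+\lambda\,\mathrm{sgn}(\zeta)(y-\sigma\zeta)\}.$$
Then
$$H(a-\mu)=d,\qquad \mathbb E\{H(y)\mid E\}=0\ \text{ for all }y,\qquad \|H'\|_{(1)}\le C\Delta\sqrt T=C\gamma_0/k .$$

Next define a density with a gap at the origin:
$$\tilde p(y)=A_{\mathrm{sgn}(y)}\,p(y)\,e^{-b\{1+(y+z)^2\}}\{1-\chi(y/b)\}.$$
The constants $A_\pm\le1+Cb$ give mass $\tau$ to the left of the gap and $1-\tau$ to the right. We have $\|\tilde p\|_{(1)}\le Ck$. Since $p(y-u)/p(y)=e^{u(y+z)-u^2/2}$, we also have $\tilde p(y)\le(1+Cb)p(y-u)$ for all $|u|\le b$.

We now complete the first model. Off $E$, the errors continue to be i.i.d. with density $p$. On $E$, give $(R_t,\dots,R_T)$ the conditional density
$$p(R_t-a-\Delta X_{it})\prod_{r>t}p(R_r-a)+H'(R_t-\mu)\prod_{r>t}\tilde p(R_r-\mu).\tag{A.5}$$
Let $\rho_r$ be the ratio of the second term to the first when both products are cut off at $r$. As $H'$ vanishes outside $[-2,2]$,
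$$|\rho_r|\le(C\gamma_0/k)(1+C/k)^k\le C\gamma_0/k .$$
So (A.5) is positive for small $\gamma_0$. It integrates to one because $\int H'=0$. The one-step conditional densities, at date $t$ and at dates $r>t$, are
$$p(\cdot-a-\Delta X_{it})+H'(\cdot-\mu)\qquad\text{and}\qquad\frac{p(\cdot-a)+\rho_{r-1}\tilde p(\cdot-\mu)}{1+\rho_{r-1}} .$$
The first puts mass $\tau-d+d=\tau$ below $a$. So does the second, because $a-\mu$ lies in the gap. Both are within $C\gamma_0$ of $p(\cdot-a)$ in the norm $\|\cdot\|_{(1)}$. Hence Assumptions 1 and 2(1) hold with all slopes equal to one.

When (A.5) is averaged over $a$, given the past and $E$, its second term vanishes. Its first term is the density in the second model. The two laws of $R$ therefore differ by at most $\mathbb P(E^c)$ in total variation. Summing over individuals, and conditioning both priors on $\max_i|1+a_i|\le B$, proves the claim about the mixtures. The bound for estimators follows, since an estimator with error below $\Delta/2$ distinguishes them. ∎

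### A.3 Proof of Theorem 4.1

(i) Condition on $X$ and the data in $\mathcal T_1$. By Assumption 1, the entries of $\xi(\Theta^*)$ at the true value $\Theta^*$ are independent and centered, and each has range of length one. The operator norm of an $N\times n$ matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. These nets can have sizes at most $9^N$ and $9^n$. By Hoeffding's inequality, (4.1) fails at $\Theta^*$ with probability at most $2\cdot9^{2N}e^{-8N}\le2e^{-3N}$. Since $\sum_i\tilde g_i^2\le N$, (4.2) fails with probability at most $2e^{-6L}$.

(ii) Condition on the data in $\mathcal T_1$. All sums below run over $i\le N$ and $t\in\mathcal T_2$. For $x\in\{0,1\}$, put
$$J^x_{it}(d)=\mathbf 1\{X_{it}=x\}\big(\mathbf 1\{\epsilon_{it}\le d\}-\mathbf 1\{\epsilon_{it}\le0\}\big).$$
This has mean $\{F(d)-\tau\}/2$ and variance at most $B|d|$.

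Let $\mathcal D$ be the set of $N\times n$ matrices of rank at most $2K+2$ with entries in $[-5B,5B]$. We claim that, w.p.a.1, for all $D\in\mathcal D$, both values of $x$, and both choices $w_{it}=D_{it}$ and $w_{it}=\tilde g_i$,
$$\Big|\sum w_{it}\Big\{J^x_{it}(D_{it})-\frac{F(D_{it})-\tau}2\Big\}\Big|\le C\Big(NL\sum w_{it}^2|D_{it}|\Big)^{1/2}+CNL.\tag{A.6}$$
Discretizing the two factors of $D$ gives an entrywise $(NT)^{-1}$-net of $\mathcal D$ with at most $e^{CNL}$ points. Bernstein's inequality and a union bound give (A.6) on the net. They also show that each net point has at most $CNL$ cells with $|\epsilon_{it}-D_{it}|\le(NT)^{-1}$. Moving from a net point to a matrix that it covers changes the indicators only in those cells, and changes the other sums by $O(1)$. This proves the claim.

Suppose that (A.6) holds and that both $\Theta^*$ and a null candidate $\Theta$ satisfy (4.1)–(4.2). The argument for (i) shows that $\Theta^*$ does so w.p.a.1. Put $D^0=\Theta_0-\Theta_0^*$ and $D^1=D^0+\Theta_1-\Theta_1^*$, both of which lie in $\mathcal D$. Then
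$$\mathbf 1\{X_{it}=x\}\{\xi_{it}(\Theta^*)-\xi_{it}(\Theta)\}=J^x_{it}(D^x_{it}).$$
By (4.1) and the rank bound, $\sum D^x_{it}J^x_{it}(D^x_{it})\le C\sqrt N\|D^x\|_F$. Moreover $d\{F(d)-\tau\}\ge\gamma d^2$ for $|d|\le5B$. So (A.6) with $w=D^x$ gives
$$\gamma\|D^x\|_F^2\le C\sqrt{NL}\,\|D^x\|_F+CNL .$$
Hence $\|D^x\|_F^2\le CNL$ and $\sum|D^x_{it}|\le CN\sqrt{TL}$.

Now use (A.6) with $w_{it}=\tilde g_i$, together with $F(d)-\tau=f(0)d+O(d^2)$:
$$\sum\tilde g_iJ^x_{it}(D^x_{it})=\frac{f(0)}2\sum\tilde g_iD^x_{it}+O(NT^{1/4}L^{3/4}).$$
Subtract the case $x=0$ from the case $x=1$. By (4.2), the resulting left side is at most $2\sqrt{NTL}$ in absolute value. Since $\sum_i\tilde g_i=\sum_ic_i=0$,
$$\sum\tilde g_i(D^1_{it}-D^0_{it})=-\sum_{t\in\mathcal T_2}v_t\sum_ig_ic_i .$$
Acceptance therefore implies $N^{-1}\sum_ig_ic_i\le C(L/T)^{3/4}$. For large $C_0$, this contradicts Lemma B.1 w.p.a.1. ∎

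### A.4 Proof of Theorem 4.2

We use the notation of Lemma B.3 and condition on $\mathscr H$. W.p.a.1, every individual has $q$ untreated periods after $2n$, so that lemma applies. The individuals in $I$ are conditionally independent.

Expand $\psi_i$ and $\kappa_j$ around their conditional means. By Lemma B.3(i), $\bar\kappa_{it}=O(1)$ and $\bar\psi_{it}=O(h)$. Part (iii) then shows that each of the two linear terms of $U$ has variance $O(h^2/N)$. In the bilinear term, summands for distinct unordered pairs are uncorrelated. By (ii) and (iii), each summand has second moment $O(h)$. That term therefore has variance $O(h/N^2)$. As $N\ge T$, $U$ is within $O_p(h^2)$ of its conditional mean.

Insert Lemma B.3(i) into that mean. The terms $e_t\bar\kappa_{it}\bar\kappa_{jt}$ are symmetric in $(i,j)$, so they cancel against the weights $g_i-g_j$. Thus
$$U=\frac1n\sum_{t\in\mathcal T_2}\frac{v_t}{N^2}\sum_{i,j\in I}(g_i-g_j)c_i\bar\kappa_{it}\bar\kappa_{jt}+O_p(h^{1+s}).$$
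Under the null $c_i=0$, which proves (i).

Under the alternative, $\bar\kappa_{it}=X_{it}f(0)+O(h)$, and the remainder contributes $O(h^2)$. For each $t\in\mathcal T_2$, the variables $\beta_{it}=\mathbf 1\{i\in I\}X_{it}$ are i.i.d. Bernoulli$(1/4)$ and independent of $g$. Writing $\mathrm{av}$ for the average over $i\le N$,
$$\frac1{N^2}\sum_{i,j}(g_i-g_j)c_i\beta_{it}\beta_{jt}=\mathrm{av}(g_ic_i\beta_{it})\,\mathrm{av}(\beta_{it})-\mathrm{av}(c_i\beta_{it})\,\mathrm{av}(g_i\beta_{it}).$$
Because $\sum_ic_i=0$ and $|c_i|\le T^{-1/2}$, this differs from $\mathrm{av}(g_ic_i)/16$ by $O((NT)^{-1/2})$ in $L^1$. Lemma B.1 now gives $U\ge\gamma\sqrt T\delta^2-O_p(h^{1+s})$. Since $\sqrt T\delta^2=C_0^2\sqrt L\,h^{1+s}$, (ii) follows. ∎

### A.5 Proof of Theorem 4.3

If $k\le C_1L$, Lemma B.2 gives the result. Otherwise take $C_1$ large. Then $b\le b_0$ and, by Hoeffding's inequality, w.p.a.1 every individual has $q$ untreated periods after $t$. We have
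$$\tilde v_t-v_t=\sum_{i\in I}(\psi_{it}-e_t\kappa_{it})\Big/\sum_{i\in I}\kappa_{it}.$$
By Lemma B.3, given $\mathscr H$ the summands of the numerator are independent, with mean $O(hb)$ and variance $O(1)$. The denominator divided by $N$ has mean at least $\gamma$ w.p.a.1, and variance $O(1/(Nb))=o(1)$. The error is therefore $O_p(N^{-1/2}+hb)$, and $hb\le L/T+CL^{3/2}/(k\sqrt T)$. ∎

## B Some Technical Lemmas

**Lemma B.1.** Under $\mathcal A^K(\delta)$ with $\delta T\to\infty$, we have $N^{-1}\sum_ig_ic_i\ge\gamma\sqrt T\delta^2$ w.p.a.1.

**Proof.** Let $\rho^2=N^{-1}\sum_ic_i^2$ and $\bar v=n^{-1}\sum_{t\in\mathcal T_1}v_t$. The identity
$$2(2X_{it}-1)Y_{it}=\Theta_{1,it}+(2X_{it}-1)(2\Theta_{0,it}+\Theta_{1,it}+2\epsilon_{it})$$
shows that $\hat u_i=(1+c_i)\bar v+\nu_i$. Here the $\nu_i$ are independent and symmetric, with $\mathbb E\nu_i^2\le C/T$. Dropping the average of the $\nu_j$ from the argument of $g_i$ changes $N^{-1}\sum_ig_ic_i$ by $O_p(\rho/\sqrt N)$. The resulting average of independent terms has standard deviation at most $\rho/\sqrt N$.

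The function $x\mapsto\mathbb E\tanh(x+\sqrt T\nu_i)$ vanishes at zero. By Chebyshev's inequality, its derivative is at least $\gamma$ on $[-B,B]$. The average therefore has mean at least $\gamma\sqrt T\rho^2$. This dominates $\rho/\sqrt N$, because $\rho\sqrt{NT}\ge\delta T\to\infty$. ∎

In the next two lemmas, the law belongs to $\mathcal P_s$ with $s>0$, in which case $c_i=0$, or to $\mathcal A(0)$. Put $Z_i=\alpha_i-\hat\alpha_i$ and $e_t=v_t-\hat v_t$. Choose $b_0\in(0,1/2]$ so that Assumption 2($s$) forces $\mathsf f_{it}\ge1/(2B)$ on $[-2b_0,2b_0]$.

**Lemma B.2.** W.p.a.1, $\max_i|Z_i|+\max_{t>n}|e_t|\le Ch$.

**Proof.** W.p.a.1, each $\hat\alpha_i$ uses at least $n/3$ cells and each $\hat v_t$ uses at least $N/5$. For any fixed $C'$ and large $T$, the conditional distribution functions at $\pm C'h$ differ from $\tau$ by at least $C'h/(2B)$. For large $C'$, the Azuma–Hoeffding inequality shows that the sample quantile of the errors in each such set of cells lies in $[-C'h,C'h]$, except with probability $2(NT)^{-2}$. A union bound handles the $Z_i$. The observations defining $\hat v_t$ differ from $v_t+\epsilon_{it}$ by $Z_i+c_iv_t=O(h)$, which handles the $e_t$. ∎

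Let $\mathscr H$ be generated by $X$, the set $I$, the errors in $\mathcal T_1$, and all errors of individuals outside $I$. Let $\bar\psi_{it}$ and $\bar\kappa_{it}$ denote expectations given $\mathscr H$.

**Lemma B.3.** Suppose $h\le b\le b_0$ and $qb\ge8BL$. On the event of Lemma B.2, let $i\in I$ have $q$ untreated periods after $t^*$, and let $n<t\le t^*$. Then:

(i) $\bar\psi_{it}=(e_t+c_iv_t)\bar\kappa_{it}+O(hb^s)$, and $X_{it}/(2B)\le\bar\kappa_{it}\le B$.

(ii) $\mathbb E(\kappa_{it}^2\mid\mathscr H)\le C/b$ and $\mathbb E(\psi_{it}^2\mid\mathscr H)\le C$.

(iii) With the tuning of Section 4.2, every fixed vector $w$ satisfies
$$\mathbb E(\langle w,\kappa_i\rangle_n^2\mid\mathscr H)\le C\langle w,w\rangle_n,\qquad \mathbb E(\langle w,\psi_i\rangle_n^2\mid\mathscr H)\le Ch^2\langle w,w\rangle_n .$$

**Proof.** Let $R=u+\epsilon$ with $|u|\le Ch$, where $\epsilon$ has $\tau$-quantile zero and a density as in Assumption 2($s$). Comparing that density with its value at zero gives
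$$\mathbb E(\tau-\mathbf 1\{R\le0\})=u\,\frac{\mathbb P(|R|\le b)}{2b}+O(hb^s),\qquad \frac1{2B}\le\frac{\mathbb P(|R|\le b)}{2b}\le B.\tag{B.1}$$

Let $\mathbb E^*$ condition on $\mathscr H$ and the errors of individual $i$ up to $t^*$. Let $m'\le m$ count the indices $j\le\theta$ with $|R_j|\le b$. Given its past, each $R_j$ falls in $[-b,b]$ with probability at least $b/B$. Chernoff's bound shows that $m'<m$ has probability at most $e^{-qb/(8B)}\le e^{-L}$.

The event $\{j\le\theta\}$ is determined before $R_j$ is drawn, and $2bq/m\le8B$. Summing (B.1) over $j\le\theta$ with $u=Z_i$ therefore gives
$$\mathbb E^*\hat Z_i=Z_i\,\mathbb E^*(m'/m)+O(hb^s)=Z_i+O(hb^s).\tag{B.2}$$
The predictable part of $\hat Z_i$ is $O(h)$, and its martingale part has variance at most $(2b/m)^2q\le C/q$. Hence
$$\mathbb E^*\hat Z_i^2\le C(h^2+1/q).\tag{B.3}$$

The variable $\kappa_{it}$ is known at time $t^*$, so (B.2) gives $\mathbb E(\kappa_{it}\hat Z_i\mid\mathscr H)=Z_i\bar\kappa_{it}+O(hb^s)$. Applying (B.1) with $u=Z_i+e_t+c_iv_t$ proves (i). Part (ii) follows from $\kappa_{it}^2=\kappa_{it}/(2b)$, (B.3) and $h^2+1/q\le Cb$.

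For (iii), the predictable part of $\langle w,\kappa_i\rangle_n$ is at most $B\langle w,w\rangle_n^{1/2}$ in absolute value. Its martingale part has variance at most $C\langle w,w\rangle_n/(nh)$, and $nh\to\infty$. This proves the first bound. For the first term of $\psi_{it}$, the same decomposition gives a second moment of at most $C(h^2+1/n)\langle w,w\rangle_n$. For the second term, multiply the first bound by (B.3). ∎
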